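**Technical Note**

Claude

*Autonomous unpublished manuscript*

# A Short Proof That Minimum-Entropy Cut Points Lie on Class Boundaries

**Abstract.** Fayyad and Irani (1992) showed that a threshold on a continuous-valued attribute can minimize class entropy only if it separates neighboring examples of different classes. We prove this by moving any other threshold one step and applying the inequality $\ln x \le x-1$. The proof covers every minimizer, any number of classes, and repeated attribute values. It needs no auxiliary lemma, no differentiation or concavity of the entropy, and no separate treatment of ties or of the ends of the data.

**Keywords.** Decision trees, discretization, entropy minimization, boundary points, exchange argument

## 1. Introduction

A decision tree learner such as ID3 (Quinlan, 1986) tests a numerical attribute by comparing it with a threshold, chosen to minimize the class entropy of the resulting partition. Fayyad and Irani (1992) proved that the chosen threshold always lies on a boundary between classes. Their theorem allows the learner to skip all other thresholds without changing its output.

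This note gives a simpler proof. A threshold that is not on a boundary has examples of one class immediately on both sides. We shift it so that the side richer in that class gains more of it, and show that the entropy falls. The argument:

- compares just two actual partitions of the data,
- uses only counting and one inequality for the logarithm, and
- identifies a neighboring threshold that is strictly better.

Section 2 defines the criterion and Section 3 reviews earlier arguments. The theorem and its proof are in Section 4. Section 5 compares the proof with the earlier ones.

## 2. The entropy criterion for cut points

Let $S$ be a set of $N$ examples. Each example $e$ has a class and a numerical attribute value $A(e)$. A *group* consists of all the examples having one particular value of $A$. A *candidate cut point* $T$ is the midpoint between the values of two consecutive groups.[1] It divides $S$ into two nonempty *sides*: $S_1$, below $T$, and $S_2$, above $T$.

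For a nonempty set $Z \subseteq S$ and a class $D$, write $P(D,Z)$ for the fraction of $Z$ that has class $D$. The class entropy of $Z$ is

$$\mathrm{Ent}(Z) = -\sum_D P(D,Z)\ln P(D,Z),$$

where the sum is over the classes present in $Z$.[2]

**Definition 1:** The *entropy of the partition at $T$* is

$$E(A,T;S)=\frac{|S_1|}{N}\,\mathrm{Ent}(S_1)+\frac{|S_2|}{N}\,\mathrm{Ent}(S_2).$$

We will sum over examples instead of classes. If $e$ has class $D$ and lies on side $Z$, call $w(e)=P(D,Z)$ the *share* of $e$ at $T$. Shares are positive, since $e$ itself is counted. Side $Z$ contains $|Z|\,P(D,Z)$ examples of class $D$, so Definition 1 says that

$$N\cdot E(A,T;S) = -\sum_{e\in S}\ln w(e). \tag{1}$$

## 3. Discussion of earlier arguments

The established approach is through concavity. Fayyad and Irani (1992) let the cut slide continuously through a run of examples of one class. They expand the entropy as a function of its position, differentiate twice, and conclude that the minimum is at an end of the run. Codrington and Brodley (1997) studied the same property for general concave impurity measures. Elomaa and Rousu (1999, 2000) extended it to other criteria, to multiple intervals, and to runs of groups with equal class proportions. They later derived results of this kind directly from Jensen's inequality (Elomaa & Rousu, 2002).

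A second approach comes from clustering and quantization (Lloyd, 1982). One holds the fitted models fixed, moves data to the model that suits them better, and refits. Chou (1991) used this idea for partitions of an unordered attribute. It is also known in quantization that refitting can turn a tie into a strict gain (Gersho & Gray, 1992).

The closest argument to ours is that of Tatti (2019, Proposition 1), who fixes two Bernoulli parameters and shifts a change point in a binary sequence. He shows that *some* optimal change point is a "border index," a more restrictive notion than a class boundary. A corresponding existence result for log-linear models appears in (Tatti, 2013).

Our proof belongs to the second approach, and its estimate is the textbook proof of Gibbs' inequality (see Gallager, 1968), carried out on the shares. What we add is a short way to reach the full theorem. The side poorer in the class at the cut must contain an example of another class. That one example both makes the move possible and makes the gain strict.

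## 4. Every optimal cut point is on a boundary

We use Fayyad and Irani's notion of a boundary.

**Definition 2:** $T$ is a *boundary point* if there are examples $e_1,e_2$ of different classes with $A(e_1)<T<A(e_2)$ such that no example has a value strictly between $A(e_1)$ and $A(e_2)$.

If a candidate is not a boundary point, each example in the group just below it has the same class as each example in the group just above it. The two groups therefore consist of one and the same class.

We assume that $S$ contains at least two classes. The original statement needs this too, though it leaves it implicit: with one class, every candidate has entropy zero and none is a boundary point.

The only outside fact we use is that $\ln x\le x-1$ for $x>0$, with equality only at $x=1$.

**Theorem 1** (Fayyad & Irani, 1992). *Let $S$ contain at least two classes. Every candidate cut point $T$ that minimizes $E(A,T;S)$ is a boundary point.*

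**Proof:** Let $T$ be a candidate that is not a boundary point, so that the two groups next to it consist of a single class $C$. Name its sides $X$ and $Y$ so that

$$P(C,Y)\le P(C,X). \tag{2}$$

Then $Y$ contains an example $e^*$ not of class $C$, since otherwise both fractions would be 1 and $S$ would have only one class.

Move the group of $Y$ next to $T$ over to $X$, obtaining sets $X'$ and $Y'$. Since $e^*$ stays in $Y'$, these are the sides of a neighboring candidate $T'$. Let $w$ and $w'$ be the shares at $T$ and $T'$. We have $w'(e^*)>w(e^*)$, because the side of $e^*$ has shrunk without losing any example of its class.

Let $Z$ be either $X$ or $Y$. Every example $e\in Z'$ of class $D$ has $w(e)\le P(D,Z)$: this is an equality if $e$ stayed, and it is (2) if $e$ moved. There are $|Z'|\,P(D,Z')$ such examples, each with $w'(e)=P(D,Z')$, so

$$\sum_{e\in Z'}\frac{w(e)}{w'(e)}\;\le\;\sum_D |Z'|\,P(D,Z)\;=\;|Z'|. \tag{3}$$

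Now use (1), then $\ln x\le x-1$ (which is strict at $e^*$), and then (3):

$$N\,[E(A,T';S)-E(A,T;S)]=\sum_{e\in S}\ln\frac{w(e)}{w'(e)}<\sum_{e\in S}\left(\frac{w(e)}{w'(e)}-1\right)\le |X'|+|Y'|-N=0.$$

Hence $T$ is not a minimizer. □

For an illustration, take four examples with distinct values and classes $a,b,b,a$, cut in the middle. All four shares are $1/2$, and (2) is a tie. After the cut moves one step to the right, the shares are $1/3,\,2/3,\,2/3,\,1$. The ratios $w/w'$ are $3/2,\,3/4,\,3/4,\,1/2$. Their sum is at most 4, as (3) requires, and $N\cdot E$ changes by $\ln(27/64)<0$.

### 4.1. Consequences for cut point selection

The proof compares $T$ only with a neighbor, so it also applies to local minima.

**Corollary 1.** *Let $S$ contain at least two classes. A candidate whose entropy is no greater than that of any neighboring candidate is a boundary point.*

**Proof.** Otherwise the neighbor $T'$ constructed above would have smaller entropy. □

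The theorem also carries over to several intervals, the setting of (Elomaa & Rousu, 1999).

**Corollary 2.** *Suppose $r$ distinct candidates minimize the size-weighted average entropy of the resulting $r+1$ intervals, among all choices of $r$ candidates. Each of them whose two adjoining intervals together contain at least two classes is a boundary point.*

**Proof.** Such a candidate must be an optimal cut point for the union of its two intervals, since moving it within that union leaves the other intervals unchanged. Apply Theorem 1 to the union. The groups next to the candidate are the same there as in $S$. □

## 5. Comparison with earlier proofs

The original calculation can be shortened by dropping the terms that do not depend on the cut, or by appealing to Jensen's inequality. The fair comparison is with such a shortened proof. To obtain Theorem 1, it still has three things to establish.

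1. *Concavity.* The entropy of the partition must be shown to be concave along a run of one class.
2. *Strictness.* Concavity alone shows only that some minimizer is at an end of the run. Strictness needs its own check, because $|Z|\,\mathrm{Ent}(Z)$ is linear along rays in the space of class counts.
3. *The ends of the data.* The outer end of the first or last run is neither a candidate nor a boundary point. It must be excluded by a further argument, such as the inequality $E(A,T;S)\le\mathrm{Ent}(S)$. The 1992 proof passes over this case.

In Section 4, the count (3) and the logarithm inequality replace the first step, and the example $e^*$ replaces the other two. Runs and fractional numbers of examples never appear.

Tatti's (2019) proof also avoids differentiation, but it has a different goal. It concerns two classes and one observation per position. It selects a particular optimum by a tie-breaking rule, and treats fitted probabilities of 0 and 1 separately. Here the strict gain at $e^*$ makes tie-breaking unnecessary and gives the conclusion for every optimum. Extreme probabilities need no attention, because logarithms are taken only of shares and their ratios, which are always positive.

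## 6. Conclusion

A cut that is not on a class boundary is strictly improved by moving one adjacent group to the side where its class is at least as frequent. After the move, the ratios of old to new shares average at most 1 and are not all equal to 1, so their logarithms have a negative sum. This proves the boundary point theorem at full strength.

## Notes

1. Any other threshold strictly between the same two values gives the same sides, so the choice of the midpoint plays no role.
2. Another logarithm base greater than 1 multiplies all entropies by a positive constant and leaves the minimizers unchanged.
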